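\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\core}{core}

\title{Bounds on the Number of Clusters that Make\\ the Multiclass Cluster Assumption True}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiclass cluster assumption of Maximov, Amini and Harchaoui states that the data fall into $G$ clusters, each containing only $\kappa$ of the $K$ classes, apart from a total mass $\eta$. We ask for which sets of classifiers this can be arranged under every marginal distribution, with a bounded number of clusters that serve all the classifiers at once. We show that it can be arranged for every $\eta>0$ exactly when the set is PAC learnable with lists of $\kappa$ labels, and that the clusters can then be found from unlabeled examples alone. For fixed $\kappa\ge2$ and dual list dimension $d$, our algorithm uses $G\le K^d(\log K)^2\exp(O(d\log^2(1/\eta)))$ clusters and at most $G^3$ examples. The exponent of $K$ and the order $d\log^2(1/\eta)$ are both optimal in the worst case. For $\kappa=1$, a number of clusters polynomial in $1/\eta$ suffices for every learnable set. For $\kappa=2$ this fails already with three classes and $d=1$.
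\end{abstract}

\section{Introduction}

Many semi-supervised methods first group the unlabeled examples and then use a few labeled examples to decide which classes belong to each group. The unlabeled examples are drawn i.i.d.\ from an unknown distribution $P$ on an input space $\X$, and the labels lie in $\Y=\{1,\dots,K\}$. Guarantees for these methods rest on the \emph{cluster assumption}, under which each group is dominated by one class \citep{csz,rigollet}.

With many classes, one class per cluster is a lot to ask. \citet{mah} therefore allow $\kappa$ predominant classes in each of $G$ clusters, and they bound the risk of a penalized classifier in terms of the mass $\eta$ left to the other classes. Their analysis takes $G$, $\kappa$ and $\eta$ as given by the data and by the clustering algorithm. But the learner also has a set $\F$ of classifiers, one of which is supposed to fit the labels, and it may use $\F$ when it forms the clusters. When does knowing $\F$ allow the learner to \emph{make} the assumption true, whatever $P$ is and before seeing any label? And how many clusters does this take?

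For two classes and $\kappa=1$, the answer comes from the theory of VC classes \citep{cw,an}. That theory relies on uniform convergence and on finite nets in $L^1(P)$, and both can fail when $\kappa\ge2$. For example, let $\F$ consist of the classifiers on the real line with $f(x)\in\{g(x),g(x)+1\}$ for some nondecreasing $g$. The choice between the two values is arbitrary, so $\F$ has no fine finite net under an atomless $P$. Yet intervals of small mass make good clusters for $\kappa=2$.

Our main result answers both questions for all $K$ and $\kappa$. The assumption can be made true at every level $\eta$ if and only if $\F$ is learnable with lists of $\kappa$ labels. If the shortest lists that allow learning have size $\ell>\kappa$, the infimum of the attainable levels is exactly $1-\kappa/\ell$. In the learnable case, for fixed $\kappa\ge2$, we find from unlabeled data a clustering with
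\[
\log G=O\bigl(d\log K+d\log^2(1/\eta)\bigr),
\]
where $d$ is a dual dimension of $\F$, and we show that this order cannot be improved. The central step turns a random clustering that is good for each classifier separately into a clustering that is good for all of them together. It needs no assumption on $\F$, and it multiplies the number of clusters only by a polynomial in $\kappa$, $1/\eta$ and $\log K$.

Section~\ref{sec:frame} sets up the framework and the algorithm. Section~\ref{sec:theory} states the upper and lower bounds and applies them to kernel hypotheses. Section~\ref{sec:related} compares them with earlier work. The results we quote are in Appendix~\ref{app:tools}, and the main proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\caption{Notations}
\label{tab:not}
\smallskip
\begin{tabular}{ll}
\hline
$K$, $G$, $\kappa$ & Numbers of classes, of clusters, and of predominant classes per cluster\\
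$P$ & Marginal distribution on $\X$\\
$\F\subseteq\Y^{\X}$ & Set of classifiers\\
$\pi:\X\to[G]$ & A clustering, where $[G]=\{1,\dots,G\}$\\
$\Lambda_P(\pi,f)$ & Level of $\pi$ for the classifier $f$ (Eq.~\ref{eq:level})\\
$G_\kappa(\F,\eta)$ & Number of clusters needed for level $\eta$ under every marginal\\
$d^*_\kappa(\F)$ & Dual $\kappa$-DS dimension of $\F$\\
$C$, $c$ & Positive absolute constants, which may change from line to line\\
\hline
\end{tabular}
\end{table}

\section{Clustering for a set of multiclass classifiers}
\label{sec:frame}

Throughout, $1\le\kappa<K$ and logarithms are natural. Table~\ref{tab:not} lists the notations. The space $\X$ is standard Borel and classifiers are measurable. We assume that the \emph{trace} $\{(f(x_1),\dots,f(x_m)):f\in\F\}$ depends measurably on $(x_1,\dots,x_m)$, as it does when $\X$ or $\F$ is countable. The quantities that we maximize over $f$ are continuous for the distance $P(f\ne f')$, so all suprema reduce to countable ones.

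\subsection{The level of a clustering and the dual dimension}

A \emph{clustering} is a measurable map $\pi:\X\to[G]$, and a \emph{list} is a set of at most $\kappa$ classes. A \emph{partial classifier} takes values in $\Y\cup\{*\}$, where $*$ means undefined. The \emph{level} of $\pi$ for a total or partial classifier $f$ is the mass outside the predominant classes:
\begin{equation}
\label{eq:level}
\Lambda_P(\pi,f)=\sum_{j=1}^G\ \min_{Y\subseteq\Y,\ |Y|=\kappa}P\bigl(\pi(x)=j,\ f(x)\notin Y\cup\{*\}\bigr).
\end{equation}
We write $G_\kappa(\F,\eta)$ for the least $G$ such that every $P$ admits a clustering $\pi$ with $G$ clusters and $\sup_{f\in\F}\Lambda_P(\pi,f)\le\eta$. It is infinite if there is no such $G$.

\citet{mah} call a cluster $\kappa$-uniformly bounded with level $\eta$ when the empirical version of its term in \eqref{eq:level} is at most $\eta/G$. At the population level the two formulations are close. If every term is at most $\eta/G$, the sum is at most $\eta$. Conversely, suppose that the sum is at most $\eta^2$ and that $P$ is atomless. Split the clusters into $2G$ pieces of mass at most $1/G$, which does not increase the sum. The pieces whose term exceeds $\eta/(2G)$ then have total mass at most $2\eta$.

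A nonempty set $V\subseteq\Y^m$ is an \emph{$\ell$-pseudo-cube} if, for each $v\in V$ and each $i$, at least $\ell$ members of $V$ agree with $v$ outside coordinate $i$. The \emph{$\kappa$-DS dimension} of a set of functions is the largest $m$ such that its trace on some $m$ points contains a $(\kappa+1)$-pseudo-cube \citep{dss,cp}. We need the dual notion, in which points and classifiers exchange roles. Thus $d^*_\kappa(\F)$ is the largest $m$, possibly infinite, for which there are $f_1,\dots,f_m\in\F$ such that
\[
\{(f_1(x),\dots,f_m(x)):x\in\X\}\quad\text{contains a $(\kappa+1)$-pseudo-cube.}
\]
If $d^*_\kappa(\F)=0$, each classifier takes at most $\kappa$ values and one cluster suffices.

\subsection{The clustering algorithm}
\label{sec:alg}

The algorithm starts from a way to cluster finite samples. A \emph{$(G_0,\epsilon)$-rule} $\Gamma$ gives, for each finite sequence $w=(w_1,\dots,w_m)$ of points, a distribution $\Gamma(w)$ on assignments in $[G_0]^m$ with two properties.
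\begin{enumerate}
\item[(i)] For every $f\in\F$, the expected fraction of indices $i$ such that $f(w_i)$ is not among the $\kappa$ most frequent labels in the cluster of $i$ is at most $\epsilon$.
\item[(ii)] $\Gamma(w)$ depends only on the trace of $\F$ on $w$, and permuting $w$ permutes the coordinates of $\Gamma(w)$ in the same way.
\end{enumerate}
Ties between frequencies are always broken by the order of $\Y$. Two procedures turn such a rule into a clustering of $\X$.

\paragraph{\textsc{Extend}.} Draw from $P$ a sequence $A$ of $k=\lceil\kappa G_0/\epsilon\rceil$ \emph{anchors} and a pool $Z$ of $p=\lceil2k\epsilon^{-2}\log G_0\rceil$ points. Let $Z_\xi$ be the subsequence of $Z$ selected by independent fair bits $\xi$. With $A$ and $Z$ fixed, and averaging over $\xi$, define two laws:
\begin{itemize}
\item $q(\omega)$, the law of the assignment $\omega\in[G_0]^k$ of the anchors under $\Gamma(A,Z_\xi)$;
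\item $q_x(\omega,j)$, the joint law of $\omega$ and of the cluster $j$ of $x$ under $\Gamma(A,Z_\xi,x)$.
\end{itemize}
Draw $\omega\sim q$ and an independent uniform $U\in[0,1]$. Return the clustering that maps $x$ to the $U$-quantile of $q_x(\,\cdot\mid\omega)$, or to $1$ if this conditional law is undefined.

\paragraph{\textsc{Merge}.} Given a target level $\eta$, put
\begin{equation}
\label{eq:par}
\delta=\frac{\eta}{9\kappa},\quad
s=\Bigl\lceil\frac{16(\kappa+1)\log(K+1)}{\delta^4}\Bigr\rceil,\quad
T=sG_0,\quad
\theta=\frac{\delta}{T\log K},\quad
u'=\Bigl\lceil\frac{\log(1/\delta)}{\theta}\Bigr\rceil.
\end{equation}
The input consists of $T$ independent copies $\pi_1,\dots,\pi_T$ of a random clustering with $G_0$ clusters. From each copy keep a single cluster $\mathcal C_t=\pi_t^{-1}(J_t)$, where the $J_t$ are independent and uniform in $[G_0]$. The \emph{signature} of $x$ is $S(x)=\{t:x\in\mathcal C_t\}$. For each nonempty $S\subseteq[T]$ choose $r(S)\in S$ uniformly and independently, and put $r(\emptyset)=1$. Finally, draw $u'$ new points from $P$. Each signature that occurs among them becomes a cluster of its own. A point $x$ with any other signature goes to cluster $r(S(x))$. The output has at most $T+u'$ clusters.

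\begin{figure}[t]
\hrule\smallskip
\noindent\textbf{Algorithm 1:} Clustering for all the classifiers of $\F$
\smallskip\hrule\smallskip
\noindent\textbf{Input:} The set $\F$, the parameters $\kappa$ and $\eta$, and unlabeled examples drawn from $P$.\\
\textbf{Setup:} Take the $(G_0,\epsilon)$-rule of Lemma~\ref{lem:finite} with $\epsilon=\delta^2/(\kappa+3)$, where $\delta$ is given by \eqref{eq:par}.\\
\textbf{Stage 1:} Run \textsc{Extend} $T$ times on independent samples, to get $\pi_1,\dots,\pi_T$.\\
\textbf{Stage 2:} Run \textsc{Merge} on $\pi_1,\dots,\pi_T$.\\
\textbf{Output:} The clustering $\hat\pi$ returned by \textsc{Merge}.
\smallskip\hrule
\end{figure}

\medskip
Algorithm~1 combines the two procedures. Its guarantees concern the number of clusters and the number of examples. We make no claim about its running time.

\section{Theoretical study}
\label{sec:theory}

We first treat a classifier that is fixed before the clustering is drawn, and then a classifier that may be chosen afterwards. The bounds use the function
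\[
\psi_1(\epsilon)=\log(1/\epsilon),\qquad \psi_\kappa(\epsilon)=\kappa^2\log^2(\kappa/\epsilon)\quad(\kappa\ge2).
\]

\subsection{Clusterings for one classifier at a time}

\begin{lemma}
\label{lem:finite}
Suppose that $1\le d=d^*_\kappa(\F)<\infty$, and let $0<\epsilon\le1/2$. There is a $(G_0,\epsilon)$-rule with $2\le G_0\le K^d\exp(Cd\,\psi_\kappa(\epsilon))$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. It regards each point as a function on $\F$, and uses a short approximate description of this function as the name of the point's cluster. Since $\F$ need not satisfy uniform convergence, it is not clear that clusters fitted to a sample remain good on new points. The next lemma shows that any rule can be carried over to new points without adding clusters.

\begin{lemma}
\label{lem:extend}
Given a $(G_0,\epsilon)$-rule with $G_0\ge2$, \textsc{Extend} returns a random clustering $\pi$ with $G_0$ clusters such that $\EE\,\Lambda_P(\pi,f)\le(\kappa+3)\epsilon$ for every $P$ and every $f\in\F$.
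\end{lemma}

The reason is that the assignment of the anchors has small entropy compared with the size of the pool. Its law therefore barely changes when a typical new point is added.

\subsection{Uniform bounds on the number of clusters}

The main theorem rests on the following lemma, which moves the supremum over classifiers inside the expectation.

\begin{lemma}
\label{lem:merge}
Let $\F$ be any set of partial classifiers, let $0<\eta\le1/2$, and put $\delta=\eta/(9\kappa)$. Suppose that a random clustering $\pi$ with $G_0$ clusters satisfies $\sup_{f\in\F}\EE\,\Lambda_P(\pi,f)\le\delta^2$. Then \textsc{Merge} returns a clustering $\hat\pi$ with at most $G_0(\log K)^2(\kappa/\eta)^C$ clusters and
\[
\EE\sup_{f\in\F}\Lambda_P(\hat\pi,f)\le\eta.
\]
\end{lemma}

\begin{theorem}
\label{thm:upper}
Suppose that $1\le d=d^*_\kappa(\F)<\infty$, and let $0<\eta\le1/2$. There is an integer
\[
G\le K^d(\log K)^2\exp\bigl(Cd\,\psi_\kappa(\eta)\bigr)
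\]
such that, for every $P$, Algorithm~1 uses at most $G^3$ unlabeled examples and returns a clustering $\hat\pi$ with at most $G$ clusters and $\EE\sup_{f\in\F}\Lambda_P(\hat\pi,f)\le\eta$. In particular, $G_\kappa(\F,\eta)\le G$.
\end{theorem}

The theorem also covers noisy labels. Under any joint law of $(x,y)$ with marginal $P$, the best lists for $f$ miss $y$ only if they miss $f(x)$ or if $f(x)\ne y$. So the expected mass outside the predominant classes is at most $\eta+\inf_{f\in\F}\PP(f(x)\ne y)$.

We have two lower bounds. The first holds for every $\F$, and shows that the dual dimension is the right parameter. The second shows that the squared logarithm is necessary. Here $\kl(a\|b)$ is the relative entropy between Bernoulli laws with means $a$ and $b$.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $\F$, every integer $\ell$ with $\kappa<\ell\le K$, and every $0<\eta<1-\kappa/\ell$,
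\[
\log G_\kappa(\F,\eta)\ge d^*_{\ell-1}(\F)\,\kl\bigl(\eta\,\|\,1-\kappa/\ell\bigr).
\]
\item[(b)] For all $2\le\kappa<K$ and $d\ge1$, there is a set $\F$ with $d^*_\kappa(\F)\le d$ such that, along a sequence $\eta\to0$ that depends only on $\kappa$,
\[
G_\kappa(\F,\eta)\ge\Bigl\lfloor\frac{K-\kappa+1}{2}\Bigr\rfloor^{(1-\sqrt{\kappa\eta})\,d}\exp\Bigl(c\,d\log^2\frac1{\kappa\eta}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Fix $K$, $\kappa$ and $\eta<1/(\kappa+1)$. Theorem~\ref{thm:upper} and part (a) with $\ell=\kappa+1$ give $\log G_\kappa(\F,\eta)=\Theta(d^*_\kappa(\F))$ for every $\F$. If only $\kappa\ge2$ is fixed, part (b) shows that the worst case of $\log G_\kappa$ has order $d\log K+d\log^2(1/\eta)$ along its sequence of levels.

Call $\F$ \emph{$\ell$-list learnable} if it is PAC learnable by a predictor that outputs $\ell$ labels and errs only when none of them is correct. Every $\F$ is $K$-list learnable.

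\begin{corollary}
\label{cor:char}
Let $\ell$ be the least integer such that $\F$ is $\ell$-list learnable. Then
\[
\inf\{\eta>0:G_\kappa(\F,\eta)<\infty\}=\max\{0,\,1-\kappa/\ell\}.
\]
In particular, $G_\kappa(\F,\eta)$ is finite for all $\eta>0$ if and only if $\F$ is $\kappa$-list learnable.
\end{corollary}

\begin{proof}
We first check that the primal and dual $j$-DS dimensions are finite together. A $(j+1)$-pseudo-cube in $\Y^m$ has at least $(j+1)^m$ members, by induction on its slices. So if the primal dimension is infinite, Theorem~\ref{thm:sauer}(b) gives traces containing products $Y_1\times\dots\times Y_m$ with $|Y_i|=j+1$ and $m$ arbitrarily large. By the pigeonhole principle we may take all $Y_i$ equal to one set $Y$. Take $m=|Y|^n$ and index the points by $Y^n$. The $n$ coordinate maps on $Y^n$ are then restrictions of members of $\F$, so $d^*_j(\F)\ge n$ for every $n$. The converse follows by exchanging points and classifiers. By Theorem~\ref{thm:list}(a), $d^*_j(\F)$ is therefore finite exactly when $j\ge\ell$.

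If $\kappa\ge\ell$, the infimum is $0$ by Theorem~\ref{thm:upper}, the case $d^*_\kappa=0$ being trivial. If $\kappa<\ell$, then $d^*_{\ell-1}=\infty$, and the infimum is at least $1-\kappa/\ell$ by Theorem~\ref{thm:lower}(a). Conversely, for any $\epsilon>0$ boundedly many clusters have level at most $\epsilon$ for lists of size $\ell$; one cluster suffices if $\ell=K$. The $\kappa$ heaviest classes of each list then cover total mass at least $(1-\epsilon)\kappa/\ell$.
\end{proof}

Lemma~\ref{lem:merge} also applies directly to kernel hypotheses. Let $\Phi$ be a measurable feature map into a separable Hilbert space, with $\|\Phi(x)\|\le R$. Let $\mathcal H$ be the set of scoring functions $h(x,y)=\langle\Phi(x),w_y\rangle$ with $\max_y\|w_y\|\le B$. It contains the group-norm ball of \citet{mah}, whose penalty is built on the set margin
\[
m'_h(x,Y)=\max_{y\in Y}h(x,y)-\max_{y\notin Y}h(x,y).
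\]
Define $f_h(x)=\arg\max_yh(x,y)$ if $m'_h(x,Y)\ge\rho$ for some $Y$ of size $\kappa$, and $f_h(x)=*$ otherwise. The set $Y$ may depend on $x$, and no margin is required among the top $\kappa$ classes.

\begin{corollary}
\label{cor:kernel}
Let $0<\rho\le RB$, $D=R^2B^2/\rho^2$ and $0<\eta\le1/2$. For every $P$, one can find from unlabeled examples a clustering $\hat\pi$ with at most $(K/\eta)^{CD}$ clusters and $\EE\sup_{h\in\mathcal H}\Lambda_P(\hat\pi,f_h)\le\eta$. For some $\Phi$ and $P$, every clustering with level at most $\eta$ for all $f_h$ has at least $\bigl(\tfrac12(K/\kappa)^{1-\eta}\bigr)^{\lfloor D\rfloor}$ clusters.
\end{corollary}

\begin{proof}
After adding one coordinate, we may assume that $\|\Phi(x)\|=R$ for all $x$. Let $g_1,\dots,g_m$ be independent standard Gaussian linear functionals, and put $\pi(x)=(\operatorname{sign}g_i(\Phi(x)))_{i\le m}$. With $c_0=\EE|N(0,1)|$, the estimate
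\[
\hat h(x,y)=\frac{R}{c_0m}\sum_{i=1}^mg_i(w_y)\operatorname{sign}g_i(\Phi(x))
\]
depends on $x$ only through $\pi(x)$. It is an average of independent variables with mean $h(x,y)$ and sub-Gaussian norm at most $CRB$. Take $m=\lceil CD\log(2K/\delta^2)\rceil$. For each $x$ and $h$, with probability at least $1-\delta^2$, all $K$ estimates have error less than $\rho/2$. If also $m'_h(x,Y)\ge\rho$, then $f_h(x)\in Y$ and its estimate exceeds that of every class outside $Y$. So $f_h(x)$ has one of the $\kappa$ largest estimates. Hence $\EE\Lambda_P(\pi,f_h)\le\delta^2$, and Lemma~\ref{lem:merge} applies with $G_0=2^m$.

For the lower bound, let $m=\lfloor D\rfloor$, $\X=\Y^m$ and $\Phi(x)=Rm^{-1/2}\sum_ie_{i,x_i}$, with the $e_{i,y}$ orthonormal. The weights $w_y=Be_{i,y}$ give $f_h(x)=x_i$ everywhere. These $m$ classifiers have $d^*_{K-1}=m$. Apply Theorem~\ref{thm:lower}(a) with $\ell=K$, and use $\kl(\eta\|1-\kappa/K)\ge(1-\eta)\log(K/\kappa)-\log2$. If $\eta\ge1-\kappa/K$, then $K\le2\kappa$ and there is nothing to prove.
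\end{proof}

\citet{mah} work mainly with $G=O(K)$ clusters. For fixed $\kappa$ and small fixed $\eta$, our bounds show that this many clusters are always available, up to a factor $(\log K)^2$, when the dual dimension is one. For larger dimensions, and for $\mathcal H$ with $D\ge2$, asking for $G=O(K)$ can be a real restriction on the data.

\section{Related works and discussion}
\label{sec:related}

Partitions that approximate every member of a binary class are well understood. \citet{an} prove that for a VC class and any $P$, some finite partition makes the total mass of the cells cut by a member uniformly small. This quantity dominates the level for $\kappa=1$. Bounds polynomial in $1/\eta$ follow from the low-crossing constructions of \citet{cw} and the packing lemma of \citet{haussler}. The regularity lemmas of \citet{afn} and \citet{ls} are two-sided relatives. We know of no earlier counterpart for $\kappa\ge2$, and Theorem~\ref{thm:lower}(b) shows that the polynomial bound does not extend to that case. Table~\ref{tab:rates} gives the comparison.

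\begin{table}[t]
\centering
\caption{Number of clusters for level $\eta$, with dual dimension $d$ and fixed $\kappa$.}
\label{tab:rates}
\smallskip
\begin{tabular}{l|l}
Number of clusters & Case; reference\\
\hline
finite for each $P$ & $K=2$, $\kappa=1$; \citet{an}\\
$\eta^{-O(d)}$ & $K=2$, $\kappa=1$; \citet{cw,haussler}\\
$K^d(\log K)^2\,\eta^{-O(d)}$ & $\kappa=1$; Theorem~\ref{thm:upper}\\
$K^d(\log K)^2\,\eta^{-O(d\log(1/\eta))}$ & $\kappa\ge2$, upper bound; Theorem~\ref{thm:upper}\\
$K^{(1-\sqrt{\kappa\eta})d}\,\eta^{-\Omega(d\log(1/\eta))}$ & $\kappa\ge2$, worst-case lower bound; Theorem~\ref{thm:lower}(b)\\
\hline
\end{tabular}
\end{table}

List learning served as a tool in \citet{bcdmy} and was characterized by \citet{cp}. We use the sharp Sauer lemma of \citet{hmms} and the density bound of \citet{pa}. Lemma~\ref{lem:finite} combines these results with known techniques. For $\kappa=1$, it is essentially the one-way protocol of \citet{knr} for product distributions, with the one-inclusion predictor of \citet{hlw} as decoder. For $\kappa\ge2$, it uses compression by boosting \citep{lw,dmy}, as \citet{ahhm} do for partial concept classes. The sign sketch in Corollary~\ref{cor:kernel} is also standard \citep{knr,charikar}.

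The closest recent work is the covering lemma of \citet{ahmw} for binary partial classes, proved by rounding a fractional cover. The distinction between guarantees for each hypothesis and for all hypotheses at once also appears, for covers, in \citet{hklm}. A cover by $M$ functions yields a clustering by common refinement, but that clustering may have exponentially many cells in $M$. Lemma~\ref{lem:merge} works with the clusters themselves and is linear in $G_0$, which is what preserves the exponent of $K$. Lemma~\ref{lem:extend} removes the need to know $P$. Its information bound for selection bits is in the spirit of \citet{sz}.

Theorem~\ref{thm:lower}(b) uses graphs that refute the Alon--Saks--Seymour conjecture. Nearly optimal graphs are due to \citet{bbgjk}, and optimal ones to \citet{pb}. The idea of reading such a graph as a partial class of dimension one is due to \citet{ahhm}. \citet{hmw} apply that class to list compression, and \citet{pa} takes products of the construction for multiclass compression. We add $\kappa-1$ classes that a classifier can place anywhere, so that only one place in each list remains useful.

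\section{Conclusion}

For a finite number of classes, the multiclass cluster assumption with $\kappa$ predominant classes can be enforced under every marginal exactly when the classifiers are $\kappa$-list learnable. Unlabeled data suffice to enforce it. For each fixed $\kappa\ge2$, we determined the worst-case order of the logarithm of the number of clusters jointly in $d$, $K$ and $\eta$, the lower bound holding along a sequence of levels. We have not determined the dependence on $\kappa$, since the upper bound has a factor $\kappa^2$ in the exponent and the lower bound has none. We also do not know whether the factor $(\log K)^2$ can be removed.

\appendix

\section{Mathematical Tools}
\label{app:tools}

Besides the results below, we use the finite minimax theorem, symmetrization, Chernoff bounds, and basic facts about relative entropy.

\begin{theorem}[Sauer lemmas for lists]
\label{thm:sauer}
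Let $V\subseteq\Y^m$.
\begin{enumerate}
\item[(a)] \textup{\citep[Theorem 2.1]{hmms}} If $V$ has $\kappa$-DS dimension at most $d$, then $|V|\le\sum_{i=0}^d\binom mi(K-\kappa)^i\kappa^{m-i}$.
\item[(b)] \textup{\citep{dsh,cp}} If no projection of $V$ onto more than $d$ coordinates contains a product of sets of size $\kappa+1$, then $|V|\le\kappa^{m}\sum_{i=0}^d\binom mi\binom K{\kappa+1}^i$.
\end{enumerate}
\end{theorem}

\begin{theorem}[List learning]
\label{thm:list}
\begin{enumerate}
\item[(a)] \textup{\citep{cp}} A set of classifiers is $\kappa$-list learnable if and only if its $\kappa$-DS dimension is finite.
\item[(b)] \textup{\citep[Theorem 1 and Section 2.2]{pa}} Let $V\subseteq\Y^m$ have $\kappa$-DS dimension at most $d$. There are lists $L_i(v_{-i})$ of size at most $\kappa$, each depending only on the coordinates other than $i$, such that every $v\in V$ has $v_i\notin L_i(v_{-i})$ for at most $d$ indices $i$.
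\end{enumerate}
\end{theorem}

\begin{theorem}[Vector contraction, \citealp{maurer}]
\label{thm:maurer}
Let $\F$ be countable. For $t\le T$, let $\tau_t:\F\to\mathbb R$ and $a_t:\F\to\mathbb R^n$ be bounded, with $|\tau_t(f)-\tau_t(f')|\le\lambda\|a_t(f)-a_t(f')\|_2$. For independent Rademacher variables $\sigma_t$ and $\sigma_{ty}$,
\[
\EE\sup_f\sum_t\sigma_t\tau_t(f)\le\sqrt2\,\lambda\,\EE\sup_f\sum_{t,y}\sigma_{ty}\,a_t(f)_y.
\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem 3]{pb}}]
\label{thm:ass}
For infinitely many $N$, there is a finite graph whose edges can be partitioned into $N$ complete bipartite graphs and whose chromatic number is at least $\exp(c\log^2N)$.
\end{theorem}

\section{Full proofs}
\label{app:proofs}

We use the following count twice. Among $n\ge1$ lists there are at most $\kappa n$ entries, so
\begin{equation}
\label{eq:vote}
\text{at most $\kappa$ classes belong to more than $\tfrac{\kappa}{\kappa+1}\,n$ of the lists.}
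\end{equation}

\subsection*{Proof of Lemma~\ref{lem:finite}}

Fix a sequence $w$, and let $Q$ be its empirical distribution. It suffices to find a random clustering of the points of $w$ with $\EE\Lambda_Q(\pi,f)\le\epsilon$ for all $f$. Indeed, this gives a distribution on assignments with property (i). That property involves only the trace, so we may choose one such distribution for each trace. Applying this choice to a uniformly permuted sequence, and then undoing the permutation, gives (ii).

Restrict $\X$ to the points of $w$, so that $\X$ and $\F$ are finite. The dual dimension does not increase. By the minimax theorem, it is enough to find, for each distribution $\mu$ on $\F$, one clustering $\pi$ with
\begin{equation}
\label{eq:avg}
\EE_{f\sim\mu}\Lambda_Q(\pi,f)\le\epsilon.
\end{equation}

For $B\subseteq\F$ write $x_B=(f(x))_{f\in B}$. For each $B$, fix the lists that Theorem~\ref{thm:list}(b) gives for $\{x_B:x\in\X\}$. Define $L(B,x,f)=\{f(x)\}$ if $f\in B$. Otherwise let $L(B,x,f)$ be the list for the coordinate $f$ of $B\cup\{f\}$, evaluated at $x_B$. In both cases it depends on $x$ only through $x_B$.

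Let $f_1,\dots,f_{m+1}$ be i.i.d.\ from any distribution on $\F$, and predict each $f_i(x)$ from the other classifiers. A repeated classifier is never missed, and at most $d$ of the others are missed. By exchangeability, for every $x$,
\begin{equation}
\label{eq:loo}
\PP\bigl(f_{m+1}(x)\notin L(\{f_1,\dots,f_m\},x,f_{m+1})\bigr)\le\frac d{m+1}.
\end{equation}

\paragraph{The case $\kappa=1$.} Let $B$ consist of $m=\lceil d/\epsilon\rceil$ draws from $\mu$, and cluster the points by $x_B$. By Theorem~\ref{thm:sauer}(a), there are at most $K^d(em/d)^d\le K^d(2e/\epsilon)^d$ clusters. Averaging \eqref{eq:loo} over $x\sim Q$ shows that some $B$ satisfies \eqref{eq:avg}.

\paragraph{The case $\kappa\ge2$.} Put
\[
m=8(\kappa+1)d,\quad t=\lceil(\kappa+1)\log(8/\epsilon)\rceil,\quad a=t/\epsilon,\quad b=\lceil128a^2\rceil,\quad N=mb,
\]
and draw $f_1,\dots,f_N$ independently from $\mu$. A \emph{key} is a tuple $I=(I_1,\dots,I_t)$ of subsets of $[N]$, each of size at most $m$. There are at most $(eN/m)^{mt}=(eb)^{mt}$ keys. Let $L_I(x,f)$ be the set of classes that belong to more than $t\kappa/(\kappa+1)$ of the lists $L(\{f_i:i\in I_j\},x,f)$, $j\le t$. It is a list by \eqref{eq:vote}. Say that $I$ \emph{fits} $x$ if $f_i(x)\notin L_I(x,f_i)$ for at most $\epsilon N/8$ indices $i\in[N]$.

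Every $x$ has a fitting key, whatever $f_1,\dots,f_N$ are. To see this, apply \eqref{eq:loo} to each distribution on the indices, and use the minimax theorem. This gives a random subset of $[N]$ of size at most $m$ whose list misses each fixed $f_i(x)$ with probability at most $1/(8(\kappa+1))$. Let $I_1,\dots,I_t$ be independent copies of it. If $f_i(x)\notin L_I(x,f_i)$, at least $t/(\kappa+1)$ of them miss. By Chernoff's bound, this has probability at most $(e/8)^{t/(\kappa+1)}\le e^{-t/(\kappa+1)}\le\epsilon/8$. So some outcome fits $x$.

Next, fitting keys are accurate under $\mu$. Fix $x$ and $I$, and condition on the classifiers indexed by $I$. At least $N-mt\ge N/2$ independent draws remain. If $\mu\{f:f(x)\notin L_I(x,f)\}>\epsilon/2$, the expected number of misses among them is at least $\epsilon N/4$. Then $I$ fits $x$ with probability at most $e^{-\epsilon N/32}\le e^{-4mta}$. Since $a\ge18$, we have $\log(eb)\le3a$. So the probability that some key fits $x$ and has $\mu$-error above $\epsilon/2$ is at most
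\[
(eb)^{mt}e^{-4mta}\le e^{-a}\le\epsilon/2.
\]

Let $I(x)$ be the first key that fits $x$. Name the cluster of $x$ by $I(x)$ together with the values $f_i(x)$ at the indices that occur in $I(x)$. The list $L_{I(x)}(x,f)$ depends on $x$ only through this name. It misses $f(x)$ with probability at most $\epsilon$ over $x\sim Q$, $f\sim\mu$ and the draws. So some outcome of the draws satisfies \eqref{eq:avg}. By Theorem~\ref{thm:sauer}(a), each key comes with at most $K^d(2\kappa)^{mt}$ vectors of values. The number of clusters is therefore at most
\[
K^d(2e\kappa b)^{mt}\le K^d\exp\bigl(Cd\kappa^2\log^2(\kappa/\epsilon)\bigr).
\]
\hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:extend}}

Fix $f$, and let $x\sim P$ be a new point. Let $Y_j$ consist of the $\kappa$ most frequent values of $f$ among the anchors that $\omega$ assigns to cluster $j$. These lists do not depend on $x$, so
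\begin{equation}
\label{eq:ext}
\EE\Lambda_P(\pi,f)\le\PP\bigl(f(x)\notin Y_{\pi(x)}\bigr).
\end{equation}
Given $(A,Z,x)$, the pair $(\omega,\pi(x))$ has law $q(\omega)q_x(j\mid\omega)$. We compare it with an \emph{ideal} experiment in which the pair has law $q_x(\omega,j)$. The total variation distance between the two laws equals the distance $\Delta$ between $q$ and the first marginal of $q_x$.

\paragraph{The two experiments are close.} Fix $A$ and $W=(Z,x)$. Select a subsequence $W_\xi$ with independent fair bits $\xi_1,\dots,\xi_{p+1}$, and let $\Omega$ be the assignment of the anchors under $\Gamma(A,W_\xi)$. Let $\Delta_i$ be the total variation distance between the laws of $\Omega$ given $\xi_i=0$ and given $\xi_i=1$. Then $\Delta_{p+1}=\Delta$. Each of these two laws is at distance $\Delta_i/2$ from their average, so Pinsker's inequality bounds the mutual information by $I(\Omega;\xi_i)\ge\Delta_i^2/2$. As the bits are independent,
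\[
\frac12\sum_{i=1}^{p+1}\Delta_i^2\le\sum_{i=1}^{p+1}I(\Omega;\xi_i)\le I(\Omega;\xi)\le k\log G_0.
\]
Now let the points be random. They are i.i.d., so by (ii) all the $\Delta_i$ have the same distribution. Hence $\EE\Delta\le\sqrt{2k\log G_0/(p+1)}\le\epsilon$.

\paragraph{The ideal experiment has small error.} Here one assignment is drawn from $\Gamma(A,Z_\xi,x)$. Given $\xi$, the pairs formed by each point and its cluster are exchangeable, by (ii). Call a point \emph{bad} if its label under $f$ is not among the $\kappa$ most frequent in its cluster, counted over the whole sequence. By (i) and exchangeability, each point is bad with probability at most $\epsilon$.

From now on consider only the $k$ anchors and $x$. Let $n_1\ge\dots\ge n_K$ be their label counts in cluster $j$, and put $b_j=\sum_{i>\kappa}n_i$. The sum $\sum_jb_j$ is at most the number of bad points among these $k+1$, so $\EE\sum_jb_j\le(k+1)\epsilon$.

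Remove one point from cluster $j$ and recompute the $\kappa$ most frequent labels. The label of the removed point is among them whenever its count exceeded $n_{\kappa+1}+1$. So the number of points of cluster $j$ that are missed in this way is at most
\[
b_j+\kappa(n_{\kappa+1}+1)\le(\kappa+1)b_j+\kappa.
\]
Removing $x$ yields the lists $Y_j$. By exchangeability, they miss $f(x)$ with probability at most $(\kappa+1)\epsilon+\kappa G_0/(k+1)\le(\kappa+2)\epsilon$. Adding $\EE\Delta$ bounds \eqref{eq:ext} by $(\kappa+3)\epsilon$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:merge}}

By \eqref{eq:par}, $T+u'\le CG_0\kappa\delta^{-6}(\log K)^2$, which gives the stated number of clusters.

\paragraph{Step 1: the sampled clusters are good for all classifiers.} For $y\in\Y\cup\{*\}$, put $a_t(f)_y=P(x\in\mathcal C_t,\ f(x)=y)$, and define
\[
\tau_t(f)=\min_{|Y|=\kappa}P\bigl(x\in\mathcal C_t,\ f(x)\notin Y\cup\{*\}\bigr)=P(\mathcal C_t)-\max_{|Y|=\kappa}\sum_{y\in Y\cup\{*\}}a_t(f)_y.
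\]
This is a $\sqrt{\kappa+1}$-Lipschitz function of $a_t(f)$. The sets $\mathcal C_t$ are independent, and $\EE\tau_t(f)\le\delta^2/G_0$. Symmetrization and Theorem~\ref{thm:maurer} give
\[
\EE\sup_f\sum_t\tau_t(f)\le s\delta^2+2\sqrt{2(\kappa+1)}\ \EE\sup_f\sum_{t,y}\sigma_{ty}a_t(f)_y.
\]
For every $f$,
\[
\sum_{t,y}\sigma_{ty}a_t(f)_y=\int\sum_{t\in S(x)}\sigma_{t,f(x)}\,dP(x)\le\int\max_y\sum_{t\in S(x)}\sigma_{ty}\,dP(x).
\]
Given $S(x)$, the maximum of these $K+1$ Rademacher sums has mean at most $\sqrt{2|S(x)|\log(K+1)}$. For each $x$, the size $|S(x)|$ is binomial with parameters $T$ and $1/G_0$, so its mean is $s$. By Jensen's inequality and the choice of $s$,
\begin{equation}
\label{eq:step1}
\EE\sup_f\sum_t\tau_t(f)\le s\delta^2+4\sqrt{(\kappa+1)s\log(K+1)}\le2s\delta^2.
\end{equation}

\paragraph{Step 2: the routing is good for all choices of lists.} A classifier may depend on the map $r$, and there may be infinitely many classifiers. We therefore take a union bound over lists. For a vector $\bY=(Y_1,\dots,Y_T)$ of lists of size $\kappa$ and a signature $S$, define
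\[
\core_{\bY}(S)=\bigl\{y\in\Y:\ \#\{t\in S:y\notin Y_t\}<\delta|S|\bigr\}.
\]
Since $\delta\le1/(\kappa+1)$, this is a list by \eqref{eq:vote}. Call $S$ \emph{misrouted} for $\bY$ if $\core_{\bY}(S)\not\subseteq Y_{r(S)}$. For fixed $\bY$, these events are independent over $S$, and each has probability at most $\kappa\delta$.

Condition on the sets $\mathcal C_t$, and put $p_S=P(S(x)=S)$. Call $S$ \emph{light} if $p_S\le\theta$, and \emph{heavy} otherwise. Let $M_{\bY}$ be the total mass of the light signatures that are misrouted for $\bY$. The inequality $e^z\le1+(e-1)z$ on $[0,1]$ gives $\EE\exp(M_{\bY}/\theta)\le\exp((e-1)\kappa\delta/\theta)$. There are at most $K^{\kappa T}$ vectors $\bY$, so
\begin{equation}
\label{eq:step2}
\EE\max_{\bY}M_{\bY}\le\theta\log\sum_{\bY}\EE e^{M_{\bY}/\theta}\le\theta\kappa T\log K+(e-1)\kappa\delta=e\kappa\delta.
\end{equation}

\paragraph{Step 3: the lists of the output.} Given $f$, let $Y_t$ attain the minimum in $\tau_t(f)$. Give the list $Y_t$ to cluster $t$ of $\hat\pi$. Give the list $\core_{\bY}(S)$ to the cluster of an observed signature $S$. If $f(x)\ne*$ and $f(x)$ is missing from the list of its cluster, then $x$ lies in one of four sets.
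\begin{enumerate}
\item The points with $|S(x)|<s/2$. By Chebyshev's inequality, their expected mass is at most $4/s\le\delta$.
\item The points with $|S(x)|\ge s/2$ and $f(x)\notin\core_{\bY}(S(x))\cup\{*\}$. Each is counted in at least $\delta s/2$ of the terms $\tau_t(f)$, so their mass is at most $\frac2{\delta s}\sup_{f'}\sum_t\tau_t(f')$. By \eqref{eq:step1}, this bound has mean at most $4\delta$.
\item The points with a heavy signature that was not observed. Their expected mass is at most $e^{-\theta u'}\le\delta$.
\item The points with a light signature that is misrouted for $\bY$. Their mass is at most $\max_{\bY'}M_{\bY'}$, which has mean at most $e\kappa\delta$ by \eqref{eq:step2}.
\end{enumerate}
None of the four bounds depends on $f$. Hence $\EE\sup_f\Lambda_P(\hat\pi,f)\le(6+e\kappa)\delta\le\eta$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:upper}}

With $\epsilon=\delta^2/(\kappa+3)$, Lemmas~\ref{lem:finite} and~\ref{lem:extend} show that the output of \textsc{Extend} satisfies the hypothesis of Lemma~\ref{lem:merge}. That lemma gives the bound on the level. Put $G=T+u'$. The bound on $G$ follows because $\psi_\kappa(\epsilon)$ and $\log(\kappa/\eta)$ are both at most $C\psi_\kappa(\eta)$.

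The algorithm uses $T(k+p)+u'$ examples. We have $k\le2\kappa G_0/\epsilon$ and
\[
k+p\le4k\epsilon^{-2}G_0\le512\kappa^4\delta^{-6}G_0^2\le T^2,
\]
where the last step uses $T\ge16\kappa\delta^{-4}G_0$ and $1/\delta\ge18\kappa$. So the number of examples is at most $T^3+u'\le G^3$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}(a)}

Let $f_1,\dots,f_m\in\F$ realize an $\ell$-pseudo-cube $V$. Choose one point for each vector of $V$, and let $P$ be uniform on these points. Suppose that $\pi$ has $G$ clusters and level at most $\eta$ for each $f_i$, with lists $Y_{i,j}$. Draw $x\sim P$, and put $v_i=f_i(x)$ and $J=\pi(x)$.

Given all the other coordinates, $v_i$ is uniform on at least $\ell$ values. So given $v_{<i}$, each value of $v_i$ has probability at most $1/\ell$. The information $I(v_i;J\mid v_{<i})$ is the relative entropy between the true law of $(v_{<i},v_i,J)$ and the law that makes $v_i$ and $J$ conditionally independent given $v_{<i}$. The event $v_i\notin Y_{i,J}$ has probability at most $\eta$ under the first law, and at least $1-\kappa/\ell$ under the second. By the chain rule and data processing,
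\[
\log G\ge I(v;J)=\sum_{i=1}^mI(v_i;J\mid v_{<i})\ge m\,\kl(\eta\,\|\,1-\kappa/\ell).
\]
Taking the supremum over $m$ completes the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}(b)}

\paragraph{The classifiers.} Take the disjoint union of the graphs of Theorem~\ref{thm:ass}, one for each $N$, and let $W$ be its vertex set. Its edges are partitioned into complete bipartite graphs, which we call bicliques. For the biclique $i$, let $\beta_i(w)$ be $0$ on one side, $1$ on the other, and $*$ at all other vertices. Two vertices are adjacent exactly when some $\beta_i$ takes the values $0$ and $1$ on them.

Put $M=\lfloor(K-\kappa+1)/2\rfloor$. We use the $2M$ \emph{ordinary} classes $[M]\times\{0,1\}$ and $\kappa-1\ge1$ \emph{blank} classes. Let $\X=([M]\times W)^d\times[0,1]$, and write a point as $x=((a_l,w_l)_{l\le d},z)$. Define
\[
\phi_{l,i}(x)=\begin{cases}(a_l,\beta_i(w_l))&\text{if }\beta_i(w_l)\ne*,\\ *&\text{otherwise.}\end{cases}
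\]
A measurable classifier has \emph{type} $(l,i)$ if, at every $x$, its value is either blank or equal to $\phi_{l,i}(x)$. Let $\F$ contain all classifiers of all types. Its trace on finitely many points depends only on their discrete coordinates and on which of them coincide, so it is measurable.

\paragraph{The dual dimension is at most $d$.} Suppose that more than $d$ classifiers realize a $(\kappa+1)$-pseudo-cube. Two of them have types $(l,i)$ and $(l,i')$ with the same $l$. Fixing the other coordinates at the values of one vector leaves a $(\kappa+1)$-pseudo-cube of pairs. When one entry of a pair is held fixed, the other takes at least $\kappa+1$ values, and at least two of them are ordinary. So there is a pair with two ordinary entries, and from any such pair we can reach another by changing either entry alone.

A pair of ordinary entries has the form $((a,b),(a,b'))$ with $(b,b')=(\beta_i(w),\beta_{i'}(w))$ for some $w$. Changing one entry preserves $a$, so it flips one bit. Hence all four values of $(b,b')$ occur. The value $(0,1)$ shows that $i\ne i'$. The vertices with values $(0,0)$ and $(1,1)$ are then joined in both bicliques, a contradiction.

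\paragraph{The distribution.} Fix the graph with $N$ bicliques, let $\chi$ be its chromatic number, and put $\eta=1/(\kappa N^2)$. Delete the vertices at which every $\beta_i$ is $*$, and keep one vertex for each remaining vector $(\beta_i(w))_i$. At most $3^N$ vertices remain, and $\chi$ is unchanged.

Among the nonempty subsets of these vertices, let $W_0$ minimize the fraction $\alpha$ occupied by a largest independent subset. Repeatedly removing a largest independent set colors the graph with at most $1+N\log3/\alpha$ colors. So for large $N$,
\begin{equation}
\label{eq:alpha}
\log(1/\alpha)\ge\log\frac{\chi-1}{N\log3}\ge c\log^2N.
\end{equation}
Let $P$ be uniform on $([M]\times W_0)^d\times[0,1]$. Suppose that $\pi$ has $G$ clusters and level at most $\eta$ for all $f\in\F$.

\paragraph{The blank classes fill the lists.} Fix a type $(l,i)$. Consider the finitely many sets of positive mass on which both $\pi$ and the discrete coordinates are constant. Split each into $\kappa$ parts of equal mass, which is possible because $z$ is atomless. On the first part let $f=\phi_{l,i}$ if this is defined, and let $f$ be blank otherwise. On the other parts use the $\kappa-1$ blank classes, one for each part. On the remaining null set let $f$ be blank. Then $f\in\F$.

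In cluster $j$, each blank class has mass at least $P(\pi=j)/\kappa$. An ordinary class $y$ has mass $P(\pi=j,\ \phi_{l,i}=y)/\kappa$, which is no larger. So some optimal list consists of the blank classes and one ordinary class $y_{j,l,i}$. The bound on the level gives
\begin{equation}
\label{eq:one}
P\bigl(\phi_{l,i}(x)\notin\{*,\,y_{\pi(x),l,i}\}\bigr)\le\kappa\eta=N^{-2}.
\end{equation}

\paragraph{Counting the clusters.} Let $E_{j,l}$ be the set of $(a,w)\in[M]\times W_0$ such that $(a,\beta_i(w))=y_{j,l,i}$ whenever $\beta_i(w)\ne*$. Each $w$ occurs in $E_{j,l}$ with at most one $a$, because some $\beta_i(w)$ is defined. No two adjacent vertices occur, because they would require different values of the same $y_{j,l,i}$. So $E_{j,l}$ occupies at most a fraction $\alpha/M$ of $[M]\times W_0$.

Summing \eqref{eq:one} over the $N$ bicliques shows that $(a_l,w_l)\in E_{\pi(x),l}$ with probability at least $1-1/N$. If $(a_l,w_l)$ were independent of $\pi(x)$, this probability would be at most $\alpha/M$. Data processing and the inequality $\kl(p\|q)\ge p\log(1/q)-\log2$ give
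\[
I\bigl((a_l,w_l);\pi(x)\bigr)\ge(1-1/N)\log(M/\alpha)-\log2.
\]
The $d$ pairs $(a_l,w_l)$ are independent, so these informations sum to at most $\log G$. By \eqref{eq:alpha}, for large $N$,
\[
\log G\ge(1-1/N)\,d\log M+c\,d\log^2N.
\]
Substituting $N=(\kappa\eta)^{-1/2}$ gives the claim. \hfill$\square$

\end{document}
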